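# On the Best Attainable Efficiency in Estimating Elliptical Location with Unknown Scatter in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the center of a regular elliptically symmetric distribution can be estimated as efficiently with unknown scatter matrix $\Sigma$ as with known $\Sigma$. We show that this can fail in high dimension $d$ unless the sample size $n$ is much larger than $d^2$, and we find the bound that replaces the Cramér–Rao bound when $n=o(d^2)$. Let $R$ be the Mahalanobis distance of an observation from the center. For every radial law with $E(R^{-2})<\infty$, and for $2n/d^2$ bounded by a constant below one, every estimator has maximum mean squared Mahalanobis error at least $\{1-2n/d^2-o(1)\}/\{nE(R^{-2})\}$ as $d\to\infty$. The bound also holds for the asymptotic (truncated) risk, for which the factor $1-2n/d^2$ is sharp. Under a uniform integrability and tightness condition on $R$, if $n=o(d^2)$ and $d/n$ has a limit below one, an affine equivariant weighted mean that does not depend on the radial law is asymptotically minimax among all estimators. For Pearson type II distributions with a fixed exponent greater than one and $d/n\to0$, the Cramér–Rao bound is asymptotically attainable if and only if $n/d^2\to\infty$, although it is always attainable when $\Sigma$ is known.

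**Keywords and phrases:** Affine equivariance, asymptotic minimax risk, elliptically symmetric distributions, information inequality, nuisance parameters, spatial median.

## 1 Introduction

For i.i.d. observations $\mathbf X_1,\ldots,\mathbf X_n$ from an elliptically symmetric distribution in $\mathbb R^d$, we can write
$$\mathbf X_i=\theta+\Sigma^{1/2}R_iu_i,\tag{1}$$
where $u_i$ is uniform on the unit sphere and is independent of the radius $R_i>0$ (see Fang, Kotz and Ng [6]). For fixed $d$, an affine equivariant and asymptotically Gaussian estimator of $\theta$ has asymptotic dispersion $(\sigma^2/n)\Sigma$, so such estimators are ranked by a single number. Dhar and Chaudhuri [5] compared this number for the transformation re-transformation (TR) spatial and co-ordinatewise medians and the minimum covariance determinant (MCD) estimator. They considered Gaussian and $t$-type data, in dimensions up to 50 and, for Gaussian data, also in the limit $d\to\infty$. The TR spatial median was the best of the three in all of their examples.

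Behind such a comparison is the question of how small $\sigma^2$ can be. For fixed $d$, the answer is the Cramér–Rao bound computed with known $\Sigma$, because the scores for location and scatter are orthogonal (see Bickel [1]). But this answer lets $n\to\infty$ first, and $\Sigma$ has $d(d+1)/2$ free entries.

Several related results are known when $d$ grows with $n$. Chen, Gao and Ren [3] and Minsker and Shen [10] obtained optimal rates for Tukey's median, up to unspecified constants. Yan, Feng and Zhang [16] studied a standardized spatial median under sparsity conditions on $\Sigma^{-1}$. Feng, Liu and Ma [7] found that inverse norm weights are the best within a class of weighted spatial sign tests. Chen and Cherapanamjeri [4] showed that affine equivariance worsens the rates for nonparametric heavy-tailed and contaminated models. None of these works identifies the smallest attainable dispersion in (1) when $\Sigma$ is unrestricted.

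In this article, we show that for $n=o(d^2)$ the place of the Cramér–Rao bound is taken by
$$\sigma_0^2=\frac1{d\,E(R^{-2})}.$$
By Hardy's inequality, the Fisher information per co-ordinate is at least $(1-2/d)^2/\sigma_0^2$, and it can be arbitrarily larger. No estimator can use the excess until $n$ is of order $d^2$, even if the radial law is known.

Section 2 gives the lower bound, and an estimator that attains it under a regularity condition on $R$ when $n=o(d^2)$ and $\lim d/n<1$. Section 3 describes the transition at $n\asymp d^2$. Section 4 contains some remarks, and the proofs are in the Appendix.

## 2 A bound on asymptotic efficiency and its attainment

Throughout, $d\to\infty$, the sample size and the law of $R$ may depend on $d$, and $E(R^{-2})<\infty$. An estimator is any measurable function of the sample, and it may depend on the law of $R$. We use the normalized loss
$$\Lambda(T)=nE(R^{-2})\,(T-\theta)^T\Sigma^{-1}(T-\theta).$$
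An unbiased estimator with dispersion $(\sigma^2/n)\Sigma$ has $E\Lambda(T)=\sigma^2/\sigma_0^2$. Since moments need not exist for heavy-tailed data, we define the asymptotic risk by the usual truncation:
$$r(T)=\lim_{K\to\infty}\limsup_{d\to\infty}\ \sup_{\theta,\Sigma}E\min\{\Lambda(T),K\}.$$
Let $r^*$ be the infimum of $r(T)$ over all sequences of estimators. If $T$ is affine equivariant, the law of $\Lambda(T)$ does not depend on $(\theta,\Sigma)$.

**Theorem 1:** *For every $a<1$, there is a sequence $\varepsilon_d\to0$, depending only on $a$, with the following property. If $2n/d^2\le a$, then for every radial law with $E(R^{-2})<\infty$, every estimator $T$ and every $0<K\le\infty$,*
$$\sup_{\theta,\Sigma}E\min\{\Lambda(T),K\}\ \ge\ 1-\frac{2n}{d^2}-\frac1K-\varepsilon_d .$$
*In particular, $r^*\ge1-\alpha$ if $2n/d^2\to\alpha<1$.*

The theorem needs no density, and $T$ need not be equivariant. The proof is an integration by parts of van Trees type (see Gill and Levit [8]). Each shift of $\theta$ is accompanied by a data-dependent change of $\Sigma$ that leaves all $n$ Mahalanobis distances unchanged, so the radial density is never differentiated. Similar quadratic interpolation is used in fitting ellipsoids to random points (see Potechin et al. [12]).

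To attain the bound, suppose that $d/n\to\gamma\in[0,1)$, and consider the weighted mean with Cauchy weights
$$T_W=\frac{\sum_i(1+\delta_i^2)^{-1}\mathbf X_i}{\sum_i(1+\delta_i^2)^{-1}},$$
where $\delta_i$ is an estimated Mahalanobis distance of $\mathbf X_i$, defined as follows.

If $\gamma>0$, we compute $\delta_i$ from the mean and the covariance matrix (with divisor $n-1$) of the other $n-1$ observations. The fact that such distances recover the radii in high dimension also underlies the analysis of Tyler's estimator by Zhang, Cheng and Singer [17].

If $\gamma=0$, we compute $\delta_i$ from projection estimators $(\tilde\theta,\tilde\Sigma)$ of the kind studied by Tyler [14] and Maronna, Stahel and Yohai [9]. Let $\mathrm{med}(b)$ and $\mathrm{MAD}(b)$ be the median and the median absolute deviation of the numbers $b^T\mathbf X_i$. Then $\tilde\theta$ and $\tilde\Sigma$ are the centroids of the compact convex sets of vectors $t$ and symmetric matrices $S$ that minimize, respectively,
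$$\sup_{b\ne0}\frac{|b^Tt-\mathrm{med}(b)|}{\mathrm{MAD}(b)}\qquad\text{and}\qquad\sup_{b\ne0}\left|\frac{b^TSb}{\mathrm{MAD}(b)^2}-1\right|.$$
In this case, we also consider the TR spatial median $T_S$, which minimizes $\sum_i|\tilde\Sigma^{-1/2}(\mathbf X_i-t)|$ over $t$. If some MAD vanishes or $\tilde\Sigma$ is not positive definite, both estimators are taken to be the sample mean.

These estimators are affine equivariant and do not involve the radial law. Our condition on that law is the following.

**(A)** *The variables $\lambda=R^{-2}/E(R^{-2})$ are uniformly integrable, and $1/\lambda$ is bounded in probability, as $d\to\infty$.*

It holds for the Gaussian distribution and for $t$ distributions with any fixed degrees of freedom. It also holds for the Pearson type II densities, proportional to $(1-|x|^2)_+^k$ with fixed $k\ge0$, and for the uniform distribution on the surface of an ellipsoid.

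**Theorem 2:** *Suppose that (A) holds and $d/n\to\gamma\in[0,1)$.*

*(a) We have $\Lambda(T_W)\to1$ in probability. Consequently, if $n=o(d^2)$, then $r^*=r(T_W)=1$.*

*(b) If $\gamma=0$, then $\Lambda(T_S)\le E(R^{-2})/\{E(R^{-1})\}^2+o_P(1)$. Consequently, if in addition $n=o(d^2)$ and $\lambda\to1$ in probability, then $r^*=r(T_S)=1$.*

In fixed dimension, the best weight function depends on the radial density. In the range covered by part (a), one weight function is the best for all radial laws satisfying (A). Further, $\Sigma^{-1/2}(T_W-\theta)$ is spherically distributed, so part (a) implies that $\sqrt n\,b^T(T_W-\theta)/(\sigma_0^2\,b^T\Sigma b)^{1/2}$ is asymptotically standard Gaussian for any non-zero vectors $b$.

Table 1: Limiting dispersions in units of $\sigma_0^2$ when $d/n\to0$ and $n/d^2\to0$.

| Distribution | Cramér–Rao bound | $r^*=r(T_W)$ | Upper bound for $r(T_S)$ |
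|---|---|---|---|
| Gaussian | 1 | 1 | 1 |
| Cauchy | 1 | 1 | $\pi/2$ |
| Pearson II, $k>1$ | $1-1/k$ | 1 | 1 |
| Pearson II, $0\le k\le1$ | 0 | 1 | 1 |

For Gaussian and $t$ data, the classical bound has the same limit as ours. For distributions with a sharp edge, the classical bound suggests that the spatial median is wasteful, with efficiency 50% at $k=2$ and 0% at $k\le1$. Table 1 shows that no estimator does better in this range of sample sizes.

## 3 Sample sizes of order $d^2$

We first show that the factor $1-2n/d^2$ in Theorem 1 is exact.

**Theorem 3:** *Suppose that $R$ is constant and $2n/d^2\to\alpha\in(0,1)$. Then $r^*=1-\alpha$, and this value is attained by an affine equivariant estimator.*

In this model, $d+1$ observations would determine $\theta$ exactly if $\Sigma$ were known. The next theorem shows that a transition occurs on the same scale for log-concave densities with finite Fisher information.

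**Theorem 4:** *Consider the Pearson type II distribution with fixed $k>1$. Suppose that $d/n\to0$ and $2n/d^2\to\alpha\in[0,\infty]$, and let $G$ be a gamma variable with shape $k+1$ and scale one. Then*
$$\left\{1+\frac{\alpha k}{(k-1)(1+\alpha k)}\right\}^{-1}\le r^*\le\left\{1+E\,\frac{\alpha k}{\alpha G^2+k}\right\}^{-1},$$
*where limits are taken at $\alpha=\infty$. An affine equivariant estimator satisfies the upper bound. In particular, $r^*=1$ for $\alpha=0$, $\ 1-1/k<r^*<1$ for $0<\alpha<\infty$, and $r^*$ equals the Cramér–Rao value $1-1/k$ for $\alpha=\infty$.*

*If $\Sigma$ is known, there is an estimator with asymptotic risk at most $1-1/k$ whenever $d/n\to0$.*

Thus, in this family, the scatter matrix is a harmless nuisance parameter precisely when $n/d^2\to\infty$.

## 4 Some concluding remarks

The bounds are unchanged if one insists on a high breakdown point. Let $(\hat\theta,\hat\Sigma)$ be the MCD estimators based on $\lfloor(n+d+1)/2\rfloor$ observations (see Rousseeuw and Leroy [13]). Replace an affine equivariant $T$ by $\hat\theta$ whenever $(T-\hat\theta)^T\hat\Sigma^{-1}(T-\hat\theta)>c_n$, where $c_n$ is so large that this event has probability tending to zero under the model. The new estimator is affine equivariant, has the same asymptotic risk, and stays bounded whenever $(\hat\theta,\hat\Sigma)$ does. Its asymptotic breakdown point is therefore 50% when $d/n\to0$. This device gives no useful bound on the bias under contamination.

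Our upper bounds concern the truncated risk. The estimators used for $d/n\to0$ are not claimed to be easy to compute, and Theorem 2(b) does not cover standardization by the MCD scatter matrix. For $0<\alpha<\infty$, we have not determined the exact value of $r^*$ for a general radial law.

## 5 Appendix: Proofs

For symmetric matrices, we write $\langle A,B\rangle=\mathrm{tr}(AB)$ and $|A|^2=\langle A,A\rangle$. The operator norm is $\|\cdot\|$. Put $x_i=R_iu_i$ and $U_i=u_iu_i^T$, and let $\mathbf U$ be the matrix with rows $u_i^T$. The positive constants $c$ and $C$ do not depend on $n$ or $d$.

For $u$ uniform on the sphere and $Q$ symmetric,
$$E(u^TQu)^2=\frac{(\mathrm{tr}\,Q)^2+2|Q|^2}{d(d+2)},\qquad E(u^TQu)^4\le81\{E(u^TQu)^2\}^2.\tag{2}$$
Both follow from the corresponding Gaussian facts by writing a Gaussian vector in polar form. We also use the following standard results (see Vershynin [15]).

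**(F1)** An $L$-Lipschitz function of $u$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-cd\varepsilon^2/L^2)$.

**(F2)** The singular values of an $n\times d$ matrix with i.i.d. isotropic sub-Gaussian rows lie within $C(\sqrt d+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$, where $C$ depends only on the sub-Gaussian norm. For Gaussian rows, $C(\sqrt d+t)$ can be replaced by $\sqrt d+Ct$. In particular, $\|\mathbf U\|^2=O_P(n/d)$ for $n\ge d$.

**(F3)** The largest difference between the empirical and the true probability of a half-space has expectation at most $C\sqrt{d/n}$.

The lower bounds use the following prior. Let $P$ be a $d\times d$ standard Gaussian matrix and let $\mu\sim N(0,\tau^2I)$, with $P$, $\mu$ and $x=(x_1,\ldots,x_n)$ independent. Put $\mathbf X_i=P^{-1}(x_i+\mu)$. Given $(P,\mu)$, this is model (1) with $\theta=P^{-1}\mu$ and $\Sigma=(P^TP)^{-1}$. For an estimator $T$ and $\delta>0$, let
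$$z=PT-\mu,\qquad w=(|z|^2+\delta)^{-1/2}.$$
Then $|z|^2=(T-\theta)^T\Sigma^{-1}(T-\theta)$. The divergence of a vector field $V$ with respect to a density $p$ means $\mathrm{div}(pV)/p$.

**Lemma 1:** *Let $d\ge3$, and let $x$ have a compactly supported $C^1$ density on $\mathbb R^{nd}$ or on a product of spheres. Let $0\le\chi\le1$ and the symmetric matrices $A_1,\ldots,A_d$ be functions of $x$ such that $\chi$ and the $\chi A_l$ are smooth. Suppose that the fields*
$$\dot x_i=\chi\,(A_lx_i+e_l),\qquad i=1,\ldots,n,$$
*are tangent to the sample space, and let $D=(D_1,\ldots,D_d)$ be their divergences with respect to the density of $x$. Then*
$$(d-2)E(\chi w^2)\le(Ew^2)^{1/2}\Big[(E|D|^2)^{1/2}+6\Big(d\,E\chi^2\sum_l|A_l|^2\Big)^{1/2}+\frac{\sqrt d}{\tau}\Big].$$

**Proof of Lemma 1:** Extend the $l$-th field by $\dot P=\chi A_lP$ and $\dot\mu=\chi(A_l\mu-e_l)$. Its flow leaves every $\mathbf X_i$ fixed, and hence leaves $T$ fixed. Therefore $\dot z=\chi(A_lz+e_l)$, with no smoothness required of $T$. The divergence of the extended field with respect to the joint density of $(x,P,\mu)$ is
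$$\tilde D_l=D_l+\chi\langle A_l,Z\rangle+\chi\mu_l/\tau^2,\qquad Z=(d+1)I-PP^T-\mu\mu^T/\tau^2 .$$
Let $F_l=z_lw^2$, and let $\dot F_l$ be its derivative along the $l$-th flow. Changing variables along the flow and differentiating at time zero gives $E\dot F_l=-E(F_l\tilde D_l)$. The differentiation is justified because $x$ ranges over a compact set, $F_l$ and $\dot F_l$ are bounded there, and $(P,\mu)$ is Gaussian and moves by affine maps.

Put $a^2=\sum_l|A_l|^2$. Since $|z|w\le1$,
$$\sum_l\dot F_l=\chi w^2\Big(d+\sum_le_l^TA_lz\Big)-2\chi w^4\Big(|z|^2+\sum_lz_l\,z^TA_lz\Big)\ge(d-2)\chi w^2-(\sqrt d+2)\chi aw .$$
Also, $|F|\le w$, $E|\mu|^2=d\tau^2$ and $E(\langle A_l,Z\rangle^2\mid x)=2(d+1)|A_l|^2$. The Cauchy–Schwarz inequality completes the proof. □

To pass from $w$ to the risk, we use $\min(y,K)\ge(1/y+1/K)^{-1}$ and Jensen's inequality. They give
$$E\min(\Lambda,K)\ge\Big\{E\frac1{\Lambda+1/d}+\frac1K\Big\}^{-1}-\frac1d.\tag{3}$$

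Next, let $\Pi_j$ be the orthogonal projection, in the space of symmetric matrices, onto the orthogonal complement of $U_1,\ldots,U_j$. Put $t_j=|\Pi_jI|^2=\mathrm{tr}(\Pi_jI)\le d$ and $f(t)=t^2+2t$.

**Lemma 2:** *Suppose that $2n/d^2\to\alpha<1$.*

*(a) For fixed $\varepsilon>0$, large $d$ and all $j<n$, the variable $|\Pi_jU_{j+1}|^2$ differs from $1-2j/d^2$ by more than $\varepsilon$ with conditional probability at most $2e^{-cd}$, given $u_1,\ldots,u_j$.*

*(b) We have $Ef(t_{n-1})\le\{1-\alpha+o(1)\}\,d^4/(n+d)^2$.*

**Proof of Lemma 2:** A non-zero quadratic form vanishes only on a null set of the sphere, so the $U_i$ are almost surely linearly independent. Condition on $u_1,\ldots,u_j$ and put $\rho=|\Pi_jU_{j+1}|^2$. Summing (2) over an orthonormal basis of the range of $\Pi_j$, we get
$$E\rho=\frac{t_j+d(d+1)-2j}{d(d+2)}=1-\frac{2j}{d^2}+O(1/d).$$
Since $\rho$ is 4-Lipschitz in $u_{j+1}$, part (a) follows from (F1).

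For part (b), let $Y=\langle\Pi_jI,U_{j+1}\rangle$. Then
$$t_{j+1}=t_j-Y^2/\rho,\qquad Y^2\le t_j,\qquad EY^2=\frac{f(t_j)}{d(d+2)}.$$
Fix a small $\varepsilon>0$, and put $\bar\rho=(1+\varepsilon)(1-2j/d^2)$ and $\Delta=Y^2\,1\{\rho\le\bar\rho\}/\bar\rho$. As $0\le t_{j+1}\le t_j-\Delta$, we have
$$f(t_{j+1})\le f(t_j)-2(t_j+1)\Delta+\Delta^2.$$
Part (a) gives $E\Delta\ge\{1-o(1)\}f(t_j)/(d^2\bar\rho)$, and (2) gives $E\Delta^2\le C(t_j+1)f(t_j)/d^3$. Hence, for large $d$,
$$E\{f(t_{j+1})\mid u_1,\ldots,u_j\}\le f(t_j)-2g_j(t_j+1)f(t_j),\qquad g_j=\frac{1-2\varepsilon}{d^2-2j}.$$

Define $\bar t_j\ge0$ by $f(\bar t_j)=Ef(t_j)$. We may assume $\bar t_{n-1}>0$. The quantity $(t+1)f=f\sqrt{1+f}$ is a convex function of $f$, so Jensen's inequality gives $f(\bar t_{j+1})\le f(\bar t_j)-g_jf'(\bar t_j)f(\bar t_j)$. Convexity of $f$ then gives $\bar t_{j+1}\le\bar t_j-g_jf(\bar t_j)$, which implies
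$$1+2/\bar t_{j+1}\ge(1+2/\bar t_j)(1+2g_j).$$
Now $\bar t_0=d$ and $1+2g_j\ge\{1+2/(d^2-2j)\}^{1-2\varepsilon}$. The product telescopes, and we obtain
$$1+2/\bar t_{n-1}\ge\zeta^{1-2\varepsilon},\qquad\zeta=\frac{(1+2/d)(d^2+2)}{d^2+4-2n}.$$
Since $\zeta$ is bounded and $\varepsilon$ is arbitrary, $\bar t_{n-1}\le\{2+o(1)\}/(\zeta-1)$. Thus $f(\bar t_{n-1})\le\{4+o(1)\}\zeta/(\zeta-1)^2$. Finally, $\zeta\to1/(1-\alpha)$ and $\zeta-1\sim2(n+d)/\{(1-\alpha)d^2\}$. □

**Proof of Theorem 1:** By a subsequence argument, it is enough to consider arbitrary sequences of radial laws and estimators with $2n/d^2\to\alpha\le a$. Rescale $R$ so that $nE(R^{-2})=1$. Then $\Lambda=|z|^2$. Take $\delta=1/d$ and put $s_j=1/R_j$.

First, we construct the fields. Let $M_1,\ldots,M_n$ be the basis of $\mathrm{span}(U_1,\ldots,U_n)$ satisfying $\langle M_j,U_i\rangle=1\{i=j\}$, and define
$$A_l=-\sum_js_j(e_l^Tu_j)M_j .$$
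Then $x_i^TA_lx_i+e_l^Tx_i=0$ for every $i$. So the field $V_l:\ \dot x_i=A_lx_i+e_l$ preserves all the radii, and its divergence on each product of spheres equals its Euclidean divergence in $\mathbb R^{nd}$.

Next, we compute this divergence. Let $B$ be the sum of the squares of the matrices in an orthonormal basis of the span of the $U_i$. Let $B^\perp$ be the corresponding sum for its orthogonal complement. Then
$$B=\sum_iM_iU_i,\qquad B+B^\perp=\tfrac{d+1}2I,\qquad\mathrm{tr}\,B=n.\tag{4}$$
The first identity holds because $\sum_iM_i\otimes U_i$ is the projection onto the span. The second is checked in the standard basis of the symmetric matrices.

Write $A=A_l=\sum_ja_jx_jx_j^T$, and move $x_i$ in a direction $h$. This representation gives the component of $\partial A$ orthogonal to the span. Differentiating the equations $x_j^TAx_j+e_l^Tx_j=0$ gives the component in the span. Together,
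$$\partial A=a_i\Pi_n(hx_i^T+x_ih^T)-s_i^2\{h^T(2Ax_i+e_l)\}M_i .$$
Summing $h^T(\partial A)x_i$ over $h=e_1,\ldots,e_d$ yields
$$2a_ix_i^TB^\perp x_i-2u_i^TAM_iu_i-s_ie_l^TM_iu_i.$$
We sum this over $i$, add the remaining term $n\,\mathrm{tr}A$, and use (4). With $W=(n+d+1)I-4B$, the result is
$$(\mathrm{div}\,V_l)_{l\le d}=-\sum_js_j\{\langle M_j,W\rangle u_j+M_ju_j\}.\tag{5}$$

We now cut off the fields near their singularities. Let $\rho_j=|M_j|^{-2}$, which is the squared distance of $U_j$ from the span of the other $U_i$. Fix $0<\varepsilon<(1-\alpha)/2$ and put $\chi=\prod_j\chi_0(\rho_j)$. Here $\chi_0$ is smooth and non-decreasing, equals zero below $1-\alpha-2\varepsilon$, and equals one above $1-\alpha-\varepsilon$. Then $\chi$ vanishes near linearly dependent configurations, and $P(\chi<1)\le2ne^{-cd}$ by Lemma 2(a).

On the support of $\chi$, we have $|M_j|\le C$. The numbers $|M_j|^2$ are the diagonal entries of the inverse of the Gram matrix of the $U_i$, so this inverse has norm at most $Cn$ there. It follows that $|V_l\chi|\le d^C\,1\{\chi<1\}\sum_js_j$. Hence, in $D_l=\chi\,\mathrm{div}V_l+V_l\chi$, the second term satisfies $E\sum_l(V_l\chi)^2\to0$.

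Changing the sign of any $u_j$ leaves $\chi$, $W$ and all the $M_i$ unchanged. All cross terms therefore vanish in the second moments of the sums above. Since $\sum_jEs_j^2=1$, we get
$$E\chi^2\sum_l|A_l|^2=E\chi^2|M_n|^2\le C,\qquad(E|D|^2)^{1/2}\le\{E\chi^2\langle M_n,W\rangle^2\}^{1/2}+C.\tag{6}$$

Let $B'$ be the analogue of $B$ for $U_1,\ldots,U_{n-1}$. Then $|B-B'|\le1$, and $|B'|^2\le n(d+1)/2$ by (4). As $M_n=\Pi_{n-1}U_n/\rho_n$, on the support of $\chi$ we have
$$\langle M_n,W\rangle=\rho_n^{-1}\big\{(n+d+1)\,u_n^T(\Pi_{n-1}I)u_n-4\,u_n^T(\Pi_{n-1}B')u_n\big\}+O(1).$$
By (2) and Lemma 2(b), the first term in braces has second moment at most $\{1-\alpha+o(1)\}d^2$. For the second term, note that $(\mathrm{tr}\,\Pi_{n-1}B')^2\le t_{n-1}|B'|^2$ and $Et_{n-1}\le Cd^2/(n+d)$. Its second moment is thus at most $C(Et_{n-1}+2)n/d=O(d)$. Consequently,
$$E|D|^2\le\Big\{\frac{1-\alpha}{(1-\alpha-2\varepsilon)^2}+o(1)\Big\}d^2 .$$

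Apply Lemma 1 with $\tau=1$, conditionally on the radii, and average using the Cauchy–Schwarz inequality. Together with (6) and $Ew^2\le E(\chi w^2)+dP(\chi<1)$, this gives
$$\limsup Ew^2\le\frac{1-\alpha}{(1-\alpha-2\varepsilon)^2}.$$
Let $\varepsilon\to0$ and use (3), noting that $w^2=1/(\Lambda+1/d)$. The Bayes risk, and hence the maximum risk, is at least $1-\alpha-1/K-o(1)$, uniformly in $K$. □

**Lemma 3:** *If $d/n\to0$, the Gram matrix $\Gamma$ of the matrices $U_i-I/d$ satisfies $\|\Gamma\|=o_P(n/d)$.*

**Proof of Lemma 3:** The diagonal entries are at most one. Let $\Gamma_0$ be the off-diagonal part, with entries $(u_i^Tu_j)^2-1/d$, and expand $E\,\mathrm{tr}\,\Gamma_0^4$. There are $O(n^3)$ terms with a repeated index, and each is $O(d^{-4})$ by Hölder's inequality. A term with four distinct indices equals the trace of the fourth power of the covariance operator of $U_1-I/d$. By (2), this operator is $2/\{d(d+2)\}$ times the identity on traceless symmetric matrices, so such a term is $O(d^{-6})$. Hence $E\,\mathrm{tr}\,\Gamma_0^4=o(n^4/d^4)$. □

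**Proof of Theorem 2:** Take $\theta=0$, $\Sigma=I$ and $E(R^{-2})=1/d$. Then $R_i^2=d/\lambda_i$ and $\Lambda(T)=n|T|^2/d$.

By (A), $\sum_i\lambda_i=n+o_P(n)$. Given the radii, $|\sum_i\sqrt{\lambda_i}u_i|^2$ has mean $\sum_i\lambda_i$ and variance at most $2(\sum_i\lambda_i)^2/d$. Thus $|\sum_i\lambda_ix_i|^2=nd\{1+o_P(1)\}$.

The same two relations hold with $\lambda_i$ replaced by $\omega_i=d/(m^2+R_i^2)\le\lambda_i$, for any bounded non-random $m\ge0$. Indeed, $E(\lambda_i-\omega_i)\to0$ by uniform integrability, and $E|\sum_i(\lambda_i-\omega_i)x_i|^2\le nd\,E(\lambda_1-\omega_1)$.

To prove (a), it is now enough to find such an $m$, and numbers $\hat\omega_i$ proportional to the weights of $T_W$, with
$$\sum_i(\hat\omega_i-\omega_i)^2/\lambda_i=o_P(d).\tag{7}$$
For then $\sum_i(\hat\omega_i-\omega_i)=o_P(n)$ and $|\sum_i(\hat\omega_i-\omega_i)x_i|^2\le\|\mathbf U\|^2\,d\cdot o_P(d)=o_P(nd)$.

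First, suppose that $\gamma>0$, and take $m=0$. Let $X$ be the matrix with rows $x_i^T$. Let $h_i$ and $h_i^0$ be the diagonal entries of the projections onto the column spaces of $(\mathbf 1,X)$ and $X$, respectively. Then $h_i\ge h_i^0$ and $\sum_i(h_i-h_i^0)=1$. With $S_i=\sum_{j\ne i}x_jx_j^T$, the Sherman–Morrison formula gives
$$\frac1{h_i}-1=\frac{n-1}{1+\delta_i^2},\qquad\frac1{h_i^0}-1=\frac{\lambda_i}{d\,u_i^TS_i^{-1}u_i}.$$

By (A), with probability tending to one, at least $(1+\gamma)n/2$ radii satisfy $R_j^2\ge cd$, and at most $d/2$ satisfy $R_j^2>Cd$. Represent the $u_j$ as normalized Gaussian vectors and apply (F2) with a union bound. We find that, with probability tending to one, $S_i\ge cnI$ for all $i$, and at least $d/2$ eigenvalues of $X^TX$ are at most $Cn$. On this event, $\kappa=\mathrm{tr}(X^TX)^{-1}$ lies between two positive constants, and $|\mathrm{tr}\,S_i^{-1}-\kappa|\le C/n$ by interlacing. So (F1), applied conditionally on $S_i$, shows that
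$$\omega_i^0:=\kappa(1/h_i^0-1)=\lambda_i\{1+o_P(1)\}\quad\text{uniformly in }i.$$

Put $\hat\omega_i=\kappa(1/h_i-1)$. Then $0\le\hat\omega_i\le\omega_i^0$ and $\omega_i^0-\hat\omega_i\le\kappa(h_i-h_i^0)(1+\omega_i^0/\kappa)^2$. Hence, for each fixed $L$, with probability tending to one,
$$\sum_i(\omega_i^0-\hat\omega_i)^2/\lambda_i\le2\sum_i(\omega_i^0-\hat\omega_i)\le C(1+L)^2+4\sum_i\lambda_i1\{\lambda_i>L\}.$$
Since $n=O(d)$, uniform integrability gives (7).

Next, suppose that $\gamma=0$, and put $\eta=\sqrt{d/n}$. For a unit vector $b$, the variable $b^Tx_i$ has density $y\mapsto E\{\sqrt\lambda\,\phi_d(\sqrt\lambda\,y)\}$, where $\phi_d$ tends uniformly to the standard Gaussian density. By (A), for large $d$ these densities are uniformly bounded, and uniformly positive on each compact interval. Their upper quartile, which we take as $m$, stays in a compact subset of $(0,\infty)$.

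Thus (F3) gives $\mathrm{med}(b)=O_P(\eta)$ and $\mathrm{MAD}(b)=m+O_P(\eta)$, uniformly over unit $b$. Comparing the two minimized criteria with their values at $t=0$ and $S=m^2I$, we get $|\tilde\theta|=O_P(\eta)$ and $\|\tilde\Sigma-m^2I\|=O_P(\eta)$.

Write $\tilde\Sigma^{-1}=\kappa(I+A)$ with $\mathrm{tr}A=0$. Then $\|A\|=O_P(\eta)$ and $\kappa^{-1}=m^2+O_P(\eta)$. Lemma 3 gives
$$\sum_i(u_i^TAu_i)^2\le\|\Gamma\|\,|A|^2=o_P(n/d)\,O_P(d^2/n)=o_P(d).\tag{8}$$
Expanding $\delta_i^2$, we have $\kappa^{-1}(1+\delta_i^2)=(m^2+R_i^2)(1+\epsilon_i)$, where, uniformly in $i$,
$$|\epsilon_i|\le|u_i^TAu_i|+O_P(\eta)(m^2+R_i^2)^{-1/2}=O_P(\eta).$$
Take $\hat\omega_i=\omega_i/(1+\epsilon_i)$. With probability tending to one, the left side of (7) is at most
$$4\sum_i\lambda_i\epsilon_i^2\le8L\sum_i(u_i^TAu_i)^2+O_P(\eta^2)\sum_i\Big[\lambda_i1\{\lambda_i>L\}+\frac{\lambda_i}{m^2+d/\lambda_i}\Big].$$
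Now (7) follows from (8) and uniform integrability, as $n\eta^2=d$. This proves the first assertion of (a).

For (b), let $\xi_i=(I+A)^{1/2}x_i$ and $\hat u_i=\xi_i/|\xi_i|$. Then $(I+A)^{1/2}T_S$ is the spatial median of the $\xi_i$, and
$$\hat u_i=(I+A)^{1/2}u_i(1+u_i^TAu_i)^{-1/2}.$$
By (8) and (F2), we have $|\sum_i\hat u_i|^2=n+o_P(n)$ and $\|\sum_i\hat u_i\hat u_i^T\|=O_P(n/d)$. For a unit vector $b$ and $0<s\le1$, integrating the second derivative shows that the left derivative of $s\mapsto\sum_i|\xi_i-sb|$ is at least
$$-\Big|\sum_i\hat u_i\Big|+s\sum_i\frac{\{1-(b^T\hat u_i)^2\}|\xi_i|^2}{(|\xi_i|+s)^3}.$$
Keep only the terms with $\lambda_i\le L$, and then let $L\to\infty$. This shows that the last sum is at least $nd^{-1/2}\{E\sqrt\lambda-o_P(1)\}$, uniformly in $b$ and $s$. By (A), $E\sqrt\lambda$ is bounded away from zero. Convexity now gives $|T_S|\le\{1+o_P(1)\}\sqrt{d/n}/E\sqrt\lambda$, which is the first assertion of (b).

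The assertions about $r^*$ follow from Theorem 1. □

For the upper bounds in Theorems 3 and 4, we consider two laws for the sample, with $d/n\to0$.

(i) The $x_i$ are i.i.d. with density proportional to $\exp\{-\psi(|x|^2)\}$ on $|x|^2<d$, where $\psi(t)=-k\log(1-t/d)$.

(ii) We have $n\le d(d+1)/2$ and $x_i=\sqrt s\,u_i$, where $ns\sim\chi^2_{n(d-2)+2}$ is independent of the $u_i$.

Law (i) is the rescaled Pearson type II law. Law (ii) is that of a sample with radius $\sqrt d$, multiplied by an independent factor tending to one. This factor does not affect the limiting loss of an affine equivariant estimator. In both cases, therefore, $r(T)$ can be computed from $n|T|^2/d$.

Let $\bar x$ and $S$ be the sample mean and the sample covariance matrix with divisor $n$. Put $\nu=n-d-3$, $\psi_i'=\psi'(R_i^2)$ and $\psi_i''=\psi''(R_i^2)$. For a symmetric matrix $A$ and $v\in\mathbb R^d$, let $\ell_i=x_i^TAx_i-2v^Tx_i$. Given the sample, let $(A,v)$ be Gaussian with density proportional to $e^{-q/2}$, where
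$$q=\frac\nu2|A|^2+2\sum_i\psi_i'|v|^2+\sum_i\psi_i''\ell_i^2\quad\text{in case (i)},$$
$$q=\frac\nu2|A|^2+n|v|^2\ \text{ on the subspace }\ell_1=\cdots=\ell_n\quad\text{in case (ii)}.$$

We have $E|\bar x|^4=O(d^2/n^2)$, and $\|S\|$ is at most $d$ in case (i) and at most $s$ in case (ii). It follows from (F2) that $\|S-I\|\to0$ in probability and that all moments of $\|S\|$ are bounded.

**Lemma 4:** *In either case, there is an affine equivariant estimator $T$ with $r(T)\le\limsup\,(n/d)E(\|S\|\,|v|^2)$.*

**Proof of Lemma 4:** Let $y_i=S^{-1/2}(x_i-\bar x)$, $y=(y_1,\ldots,y_n)$ and $\beta=-S^{1/2}\bar x$. By the Jacobian of the polar decomposition (see Muirhead [11, Section 2.1]), Lebesgue measure is proportional to $(\det S)^{(n-d-2)/2}\,dS\,d\bar x\,dy$, where $dy$ is the invariant measure on standardized samples. This equals $(\det S)^{\nu/2}\,dS\,d\beta\,dy$. Also,
$$|x_i|^2=y_i^TSy_i-2\beta^Ty_i+\beta^TS^{-1}\beta.\tag{9}$$
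For fixed $y$, this is a convex function of $(S,\beta)$, and the differences $|x_i|^2-|x_n|^2$ are linear in $(S,\beta)$.

In case (i), the conditional density of $(S,\beta)$ given $y$ is therefore proportional to $e^{-\Psi}$ on an open convex set, where $\Psi=-\frac\nu2\log\det S+\sum_i\psi(|x_i|^2)$.

In case (ii), polar co-ordinates show that the law of the sample is proportional to
$$\exp\Big(-\frac12\sum_i|x_i|^2\Big)\prod_{i<n}\delta_0(|x_i|^2-|x_n|^2)\,dx,$$
where the Dirac factors are interpreted by the co-area formula. Almost surely the $U_i$ are linearly independent, and then so are the $n-1$ linear constraints on $(S,\beta)$. Given $y$, the pair $(S,\beta)$ thus has density proportional to $e^{-\Psi}$ on the part of the constraint subspace where $S$ is positive definite. Here $\Psi=-\frac\nu2\log\det S+\frac12\sum_i|x_i|^2$.

Write a direction in the space of $(S,\beta)$ as
$$\big(S^{1/2}AS^{1/2},\ S^{1/2}(v-A\bar x)\big).$$
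Along the straight line in this direction, (9) has first derivative $\ell_i$ and second derivative $2|v|^2$, while $-\log\det S$ has second derivative $|A|^2$. So the Hessian of $\Psi$ is exactly $q$ in both cases.

The inequality of Brascamp and Lieb [2, Theorem 4.1] states that $\mathrm{Var}(g)\le E\{\nabla g^T(\nabla^2\Psi)^{-1}\nabla g\}$ under a log-concave density proportional to $e^{-\Psi}$ with positive definite Hessian. Applying it to the co-ordinates of $\beta$, and putting $\zeta=E(\beta\mid y)-\beta$, we get
$$E|\zeta|^2\le E(\|S\|\,|v-A\bar x|^2).$$
The conditional covariance operator of $A$ is at most $2/\nu$ times the identity. Hence
$$E(\|S\||A\bar x|^2)\le(d+1)\nu^{-1}E(\|S\||\bar x|^2)=o(d/n).$$

Define $T=\bar x+S^{1/2}E(\beta\mid y)$, using the explicit conditional density above, and put $T=\bar x$ where that is undefined. The conditional mean is an orthogonally equivariant function of $y$, so $T$ is affine equivariant. Finally,
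$$T=(I-S)\bar x+S^{1/2}\zeta,$$
and the first term is $o_P(\sqrt{d/n})$. □

**Proof of Theorem 3:** By Theorem 1, it is enough to bound $E(\|S\||v|^2)$ in case (ii). Consider the vectors
$$\phi_i=\Big(\sqrt{d(d+2)/2}\,(U_i-I/d),\ -\sqrt d\,u_i\Big).$$
By (2), they are isotropic in a space of dimension $N=d(d+3)/2-1$, and $|\phi_i|^2=N$.

Let $A^\circ$ be the traceless part of $A$. The trace of $A$ is unconstrained and independent of $(A^\circ,v)$. Put $\nu'=ns/(d+2)$ and $g=(\sqrt{\nu'/2}\,A^\circ,\sqrt n\,v)$. The constraints $\ell_1=\cdots=\ell_n$ say exactly that $g$ is orthogonal to all the differences $\phi_i-\phi_n$. Moreover, $q\ge\min(1,\nu/\nu')|g|^2$.

Let $J$ be the projection onto the last $d$ co-ordinates, let $\Pi_j'$ be the projection onto the orthogonal complement of $\phi_1,\ldots,\phi_j$, and put $b_j=\mathrm{tr}(J\Pi_j')$. The differences span a subspace of co-dimension at most one in the span of the $\phi_i$. Hence
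$$E(|v|^2\mid x)\le\max(1,\nu'/\nu)\,(b_n+1)/n.$$
Now
$$b_{j+1}=b_j-\frac{|J\Pi_j'\phi_{j+1}|^2}{|\Pi_j'\phi_{j+1}|^2}.$$
Given the past, the numerator has mean $b_j$ and is at most $N$. The denominator divided by $N$ has mean $1-j/N$ and is $C$-Lipschitz in $u_{j+1}$. By (F1), for each fixed $\varepsilon>0$,
$$Eb_{j+1}\le\Big(1-\frac{1-\varepsilon}{N-j}\Big)Eb_j+2Ne^{-cd}.$$
As $b_0=d$ and $n/N\to\alpha$, we get $\limsup Eb_n/d\le(1-\alpha)^{1-\varepsilon}$.

Both $\|S\|$ and $\nu'/\nu$ tend to one in every $L^p$, and $b_n\le d$. Letting $\varepsilon\to0$ and using Lemma 4, we obtain $r(T)\le1-\alpha$. □

**Proof of Theorem 4:** We use the scaling in (i). Then $1-R^2/d$ has the beta distribution with parameters $k+1$ and $d/2$. So $dE(R^{-2})\to1$, and $(d-R^2)/2$ tends in distribution to $G$. Put $\xi_i=2\psi_i'=2k/(d-R_i^2)$. Beta integrals give
$$E\xi_i\to1,\qquad E\xi_i^2\to\mathcal I:=k/(k-1).$$
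These are also the first two moments of $k/G$, so $\xi_i^2$ is uniformly integrable. The Fisher information per co-ordinate is $E(\xi_i^2R_i^2)/d$, which tends to $\mathcal I$.

First, we prove the lower bound. Suppose that $\alpha<\infty$. For a constant $t$, apply Lemma 1 with $\chi=1$, $\tau=1$, $\delta=1/\{dnE(R^{-2})\}$ and
$$A_l=-\frac t{d^2}\sum_j(e_l^Tx_j)H_j,\qquad H_j=x_jx_j^T-R_j^2I/d .$$
The density is $C^1$ because $k>1$. By sign symmetry, $d\,E\sum_l|A_l|^2\le t^2n=o(nd)$.

We have $\mathrm{tr}H_j=0$ and $H_jx_j=(1-1/d)R_j^2x_j$. Direct differentiation therefore gives $D=\sum_jc_jx_j$, where
$$c_j=-\xi_j+\frac t{d^2}\Big[\Big(1-\frac1d\Big)\{\xi_jR_j^4-(d+3)R_j^2\}+\sum_{i\ne j}\xi_i\,x_i^TH_jx_i\Big].$$
The $c_j$ are invariant under sign changes of the observations, so $E|D|^2=nE(c_1^2R_1^2)$. Given $x_j$, the terms of the last sum are independent and centered. By (2), each has variance $2|H_j|^2E(\xi_i^2R_i^4)/\{d(d+2)\}$. Since $R_j^2/d\le1$ and $R_j^2/d\to1$ in probability,
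$$\frac{E|D|^2}{nd}\to1+(1-t)^2(\mathcal I-1)+t^2\alpha\mathcal I .$$
The minimum of this expression over $t$ is $1+\alpha k/\{(k-1)(1+\alpha k)\}$. By Lemma 1, the upper limit of $E\{1/(\Lambda+1/d)\}$ is at most this number, and (3) gives the lower bound. For $\alpha=\infty$, take $t=0$, so that $E|D|^2/(nd)\to\mathcal I$.

Next, we prove the upper bound. Fix a large $L$, and replace $\psi_i''$ in $q$ by $p_i=\min(\psi_i'',L)$. This can only increase the covariance of $v$. Minimizing over $A$ gives $E(|v|^2\mid x)\le\mathrm{tr}\,\Omega^{-1}$, where
$$\Omega=\Big(\sum_i\xi_i\Big)I+4\sum_{i,j}Q_{ij}x_ix_j^T,\qquad Q=\Big[\mathrm{diag}(1/p_i)+\frac2\nu\big((x_i^Tx_j)^2\big)_{i,j}\Big]^{-1}.$$
The matrix $Q$ is invariant under sign changes, and it satisfies $0\le Q\le LI$ and $Q_{ii}\ge(1/p_i+2d^2/\nu)^{-1}$. Sign symmetry and Lemma 3 give, respectively,
$$E\Big|\sum_{i\ne j}Q_{ij}x_ix_j^T\Big|^2\le2nd^2L^2=o(n^2d),$$
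$$\Big|\sum_iQ_{ii}R_i^2(U_i-I/d)\Big|^2\le\|\Gamma\|\,nd^2L^2=o_P(n^2d).$$
Thus $\Omega/n$ is within Frobenius distance $o_P(\sqrt d)$ of the identity matrix multiplied by $n^{-1}\sum_i(\xi_i+4Q_{ii}R_i^2/d)$. Since $4\psi_i''$ tends in distribution to $k/G^2$, this scalar is at least $1+J_L-o_P(1)$, where
$$J_L=E\Big\{\max\Big(\frac{G^2}k,\frac1{4L}\Big)+\frac1\alpha\Big\}^{-1}$$
and $J_L=0$ if $\alpha=0$.

Further, $\Omega\ge(2kn/d)I$ always. Hoeffding's inequality for truncated $\xi_i$ shows that $\Omega\ge(n/2)I$ outside an event of probability $e^{-cn}$. It follows that $(n/d)\,\mathrm{tr}\,\Omega^{-1}$ has bounded moments and is at most $1/(1+J_L)+o_P(1)$. Lemma 4 gives $r(T)\le1/(1+J_L)$, and the upper bound follows on letting $L\to\infty$.

Finally, suppose that $\Sigma=I$ is known, and use Pitman's estimator $\bar x-E(\bar x\mid x_1-\bar x,\ldots,x_n-\bar x)$, with the conditional mean computed at $\theta=0$. The negative logarithm of the conditional density of $\bar x$ has Hessian $(\sum_i\xi_i)I+4\sum_i\psi_i''x_ix_i^T$. By the Brascamp–Lieb inequality, the mean squared error is at most $E\,\mathrm{tr}\,\Omega^{-1}$, with $Q$ replaced by $\mathrm{diag}(p_i)$. The preceding argument applies with $1/\alpha$ replaced by zero. It gives asymptotic risk at most $\{1+E(k/G^2)\}^{-1}=1-1/k$. □

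## References

[1] Bickel, P. J. (1982) On adaptive estimation, *The Annals of Statistics* **10**, 647–671.

[2] Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis* **22**, 366–389.

[3] Chen, M., Gao, C. and Ren, Z. (2018) Robust covariance and scatter matrix estimation under Huber's contamination model, *The Annals of Statistics* **46**, 1932–1960.

[4] Chen, Z. and Cherapanamjeri, Y. (2023) Statistical barriers to affine-equivariant estimation, arXiv:2310.10758.

[5] Dhar, S. S. and Chaudhuri, P. On statistical efficiency of robust estimators of multivariate location, Technical report, Stat-Math Unit, Indian Statistical Institute, Calcutta.

[6] Fang, K. T., Kotz, S. and Ng, K. W. (1990) *Symmetric Multivariate and Related Distributions*, Chapman and Hall, London.

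[7] Feng, L., Liu, B. and Ma, Y. (2021) An inverse norm sign test of location parameter for high-dimensional data, *Journal of Business and Economic Statistics* **39**, 807–815.

[8] Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1**, 59–79.

[9] Maronna, R. A., Stahel, W. A. and Yohai, V. J. (1992) Bias-robust estimators of multivariate scatter based on projections, *Journal of Multivariate Analysis* **42**, 141–161.

[10] Minsker, S. and Shen, Y. (2024) Improved performance guarantees for Tukey's median, arXiv:2410.00219.

[11] Muirhead, R. J. (1982) *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, New York.

[12] Potechin, A., Turner, P., Venkat, P. and Wein, A. S. (2023) Near-optimal fitting of ellipsoids to random points, *Proceedings of the 36th Conference on Learning Theory*.

[13] Rousseeuw, P. J. and Leroy, A. M. (1987) *Robust Regression and Outlier Detection*, John Wiley & Sons, New York.

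[14] Tyler, D. E. (1994) Finite sample breakdown points of projection based multivariate location and scatter statistics, *The Annals of Statistics* **22**, 1024–1044.

[15] Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press, Cambridge.

[16] Yan, G., Feng, L. and Zhang, X. (2025) High-dimensional Hettmansperger–Randles estimator and its applications, arXiv:2505.01669.

[17] Zhang, T., Cheng, X. and Singer, A. (2016) Marčenko–Pastur law for Tyler's M-estimator, *Journal of Multivariate Analysis* **149**, 114–123.
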